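\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{condition}[theorem]{Condition}
\newtheorem{remark}[theorem]{Remark}
\newcommand\R{\mathbb R}
\newcommand\E{\mathbb E}
\newcommand\Prob{\mathbb P}
\newcommand\Ab{\mathbb A}
\newcommand\Bb{\mathbb B}
\newcommand\Fb{\mathbb F}
\newcommand\Gb{\mathbb G}
\newcommand\Tb{\mathbb T}
\newcommand\Ic{\mathcal I}
\newcommand\Gc{\mathcal G}
\newcommand\Cc{\mathcal C}
\newcommand\eps{\varepsilon}
\newcommand\weak{\rightsquigarrow}
\newcommand\ind{\mathbf 1}
\newcommand{\ip}[1]{\lfloor #1\rfloor}
\newcommand{\tl}[1]{\langle #1\rangle}
\DeclareMathOperator{\sgn}{sgn}
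\DeclareMathOperator{\arsinh}{arsinh}
\allowdisplaybreaks

\begin{document}

\title{Detecting breaks in the jump behaviour of a time-continuous process under a minimal sampling condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider tests for a change in the jump measure of an It\=o semimartingale observed $n$ times with mesh $\Delta_n$. The known limit theorems for the CUSUM process of the empirical tail integral need a smooth L\'evy density and $n\Delta_n^3\to0$. We construct a corrected process which has the same limit whenever $n\Delta_n\to\infty$ and $\Delta_n\log n\to0$, for every L\'evy measure without atoms, and in a weighted norm covering jumps of all sizes. Under the null hypothesis and under local alternatives it is asymptotically equivalent to the CUSUM process of the unobserved jumps. The condition $\Delta_n\log n\to0$ is necessary: if it fails, then for every $\kappa\in(0,1/2]$ there are breaks of order $(n\Delta_n)^{-\kappa}$ which bounded deterministic drift and volatility can hide from any test.
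\end{abstract}

\noindent\textit{Keywords and Phrases:} Change points; cross-convolution; L\'evy measure; lower bounds; sequential empirical processes; weak convergence.

\smallskip
\noindent\textit{AMS Subject Classification:} 60F17, 60G51, 62G10.

\section{Introduction}

High-frequency data make it possible to study the jumps of a process separately from its drift and volatility; see \cite{AitJac14} for an overview. The separation is never perfect, because each jump is blurred by the continuous increment over the same sampling interval. Limit theorems therefore ask for a mesh which shrinks quickly enough. In this paper we determine how quickly it has to shrink if the aim is to detect a change in the jump measure.

Let $X=X_0+Y+L$, where
\begin{equation}\label{model}
\begin{split}
Y_t&=\int_0^tb_s\,ds+\int_0^t\sigma_s\,dW_s,\\
L_t&=\int_0^t\!\int_{|x|\le1}x\,(\mu-\bar\mu)(ds,dx)+\int_0^t\!\int_{|x|>1}x\,\mu(ds,dx).
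\end{split}
\end{equation}
Here $W$ is a Brownian motion and $\mu$ is a Poisson random measure with intensity $\bar\mu(ds,dx)=\nu_s(dx)\,ds$. The data are the increments $\Delta_j^nX=X_{j\Delta_n}-X_{(j-1)\Delta_n}$, $j\le n$, where $\Delta_n\to0$ and $k_n:=n\Delta_n\to\infty$. The characteristics may depend on $n$. We wish to test whether $\nu_t\equiv\nu$ for some L\'evy measure $\nu$, with $b$ and $\sigma$ unknown and free to vary in time.

Put $\Ic(z)=[z,\infty)$ for $z>0$ and $\Ic(z)=(-\infty,z]$ for $z<0$. \cite{BHVD17} introduced the process
\begin{equation}\label{cusum}
\Tb_n(\theta,z)=\frac1{\sqrt{k_n}}\Big\{\sum_{j\le\ip{n\theta}}\ind_{\{\Delta_j^nX\in\Ic(z)\}}-\frac{\ip{n\theta}}n\sum_{j\le n}\ind_{\{\Delta_j^nX\in\Ic(z)\}}\Big\}.
\end{equation}
By their Theorem~2.6, under the null hypothesis it converges weakly on each set $[0,1]\times[\eps,\infty)$, $\eps>0$, to the centred Gaussian process $\Tb$ with
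\begin{equation}\label{cov}
\E\,\Tb(\theta_1,z_1)\Tb(\theta_2,z_2)=(\theta_1\wedge\theta_2-\theta_1\theta_2)\,\nu(\Ic(z_1)\cap\Ic(z_2)).
\end{equation}
They assume bounded deterministic coefficients, positive jumps, a L\'evy density which is bounded with bounded derivative away from zero, and $n\Delta_n^3\to0$.

Later work has enlarged the model, but not the range of sampling schemes. \cite{HVD18} treat gradual changes and predictable coefficients, the latter under $n\Delta_n^{1+\tau}\to0$ for some $\tau<1$. Building on \cite{HofVet17}, \cite{HofDet19} include jumps of arbitrary size by means of a weighted L\'evy distribution function; their Assumption~2.3 asks for a L\'evy density and for $n\Delta_n^{1+\tau}\to0$ with $\tau<1/5$. Coarser sampling has been handled in estimation problems with identically distributed increments, for instance by \cite{Duv13} for compound Poisson processes and by \cite{NRST16}, whose spectral estimator obeys a Donsker theorem if $n\Delta_n^{s+1}\to0$, where $s$ measures the smoothness of $\nu$. These results do not allow for time-varying coefficients. For $\Tb_n$ itself the condition $n\Delta_n^3\to0$ cannot be relaxed, as a change in the drift is otherwise mistaken for a change in the jumps (Remark~\ref{rem:nec}).

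We show that a corrected process $\tilde\Tb_n$ has the same limit $\Tb$ under the conditions
\begin{equation}\label{scheme}
k_n\to\infty,\qquad \Delta_n\log n\to0.
\end{equation}
Thus $n=o(\Delta_n^{-3})$ is replaced by $n=\exp\{o(\Delta_n^{-1})\}$. The L\'evy measure only has to be free of atoms, the lower bound $\eps$ on the jump size is removed by a weight, and a large class of random coefficients is allowed. Under local alternatives, $\tilde\Tb_n$ behaves as if the jumps had been observed exactly. We also prove that no statistic can achieve this when $\Delta_n\log n\not\to0$, even in the model of \cite{BHVD17}.

Removing the blur would require smoothness of $\nu$. Instead we make it equal on both sides of the putative break, by convolving the two empirical measures with two fitted probability measures. This device is borrowed from signal processing, where it is known as the cross-relation method \citep{XLTK95}, and from astronomical image subtraction, where it is called cross-convolution \citep{YuaAke08}. The main work is to show that a fit with the accuracy $n^{-1/2}$ which the data provide forces a much better fit in the tails (Lemma~\ref{lem:loc}).

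Section~\ref{sec:weak} contains the construction and the limit theorems. Critical values are obtained in Section~\ref{sec:quant}, and the test is studied in Section~\ref{sec:test}. Section~\ref{sec:nec} deals with the necessity of the conditions. The proofs are collected in the Appendix, Section~\ref{sec:proof}. All results are asymptotic; finite-sample performance is not examined.

\section{Functional weak convergence of the cross-convolved process}\label{sec:weak}

Let $\Ab=[0,1]\times(\R\setminus\{0\})$ and $\Ab_\eps=\{(\theta,z)\in\Ab:|z|\ge\eps\}$, and write $\|\cdot\|_{\Ab}$ and $\|\cdot\|_{\Ab_\eps}$ for the supremum norms. We fix a sequence $r_n$ with
\begin{equation}\label{rn}
r_n\to0,\qquad r_n\ge(\Delta_n\log n)^{1/2}\quad\text{for large }n.
\end{equation}
The default choice under \eqref{scheme} is $r_n=(\Delta_n\log n)^{1/4}\vee(\log n)^{-1}$. Set
\[
\eps_n=\sqrt{r_n},\qquad w(z)=1\wedge z^2,\qquad w_n(z)=w(z)\ind_{\{|z|\ge\eps_n\}}.
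\]

\begin{condition}\label{cond}
The relations \eqref{scheme} and \eqref{rn} hold, and $X$ has the following properties.
\begin{enumerate}
\item[(a)] There are L\'evy measures $\nu,\gamma$ without atoms and numbers $a_n\in[0,1]$ such that, at stage $n$, $|\nu_t-\nu|\le a_n\gamma$ as measures for all $t$.
\item[(b)] For $j\le n$, the restriction of $\mu$ to the time interval $((j-1)\Delta_n,j\Delta_n]$ is independent of the $\sigma$-field $\Gc_{j-1}$ generated by $\Delta_1^nY,\dots,\Delta_j^nY$ and the restriction of $\mu$ to $[0,(j-1)\Delta_n]$.
\item[(c)] $\Prob(\max_{j\le n}|\Delta_j^nY|>r_n)\to0$.
\end{enumerate}
\end{condition}

\begin{remark}\label{rem:cond}
Part (a) covers the null hypothesis ($a_n=0$) as well as local and fixed alternatives, abrupt or gradual. Part (b) holds if $Y$ is independent of $\mu$, whatever the dependence between $\sigma$ and $W$. It also allows the coefficients to react to a jump from the next observation time onwards. With the default $r_n$, part (c) holds for uniformly bounded coefficients, by the exponential inequality for continuous martingales. By the Burkholder and Markov inequalities it also holds if $\Delta_n\le n^{-a}$ for some $a>0$ and each moment of $b_t$ and $\sigma_t$ is uniformly bounded. In particular, the assumptions of Theorem~2.6 in \cite{BHVD17} imply Condition~\ref{cond}. We use nothing about $Y$ beyond (b) and (c), so the coefficients need no regularity in time.
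\end{remark}

Let $\mathcal U_r$ be the uniform distribution on $[-r,r]$, let $\Phi=\mathcal N(0,\Delta_n)$ and $K=\mathcal U_{r_n}*\Phi$. For a finite signed measure $m$ put
\[
m\tl z=(m*K)([z,\infty)),\qquad\|m\|_K=\sup_{z\in\R}|m\tl z|.
\]
For $0\le l\le n$ and probability measures $A,B$ on $[-r_n,r_n]$ define
\[
M_l(A,B)=\Big(1-\frac ln\Big)\sum_{j\le l}\delta_{\Delta_j^nX}*A-\frac ln\sum_{j>l}\delta_{\Delta_j^nX}*B.
\]
Let $(\hat A_l,\hat B_l)$ be any measurable choice of such a pair with
\begin{equation}\label{fit}
\|M_l(\hat A_l,\hat B_l)\|_K\le\inf_{A,B}\|M_l(A,B)\|_K+\sqrt n.
\end{equation}
The criterion is convex and weakly continuous in $(A,B)$, so one may take the first suitable member of a countable dense set. The corrected process is
\[
\tilde\Tb_n(\theta,z)=k_n^{-1/2}\{M_l(\hat A_l,\hat B_l)*K\}(\Ic(z)),\qquad l=\ip{n\theta}.
\]
With $\delta_0$ in place of $\hat A_l$, $\hat B_l$ and $K$, this is \eqref{cusum}.

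For a L\'evy measure $\nu'$, let $\Lambda[\nu']$ be the law of $L_{\Delta_n}$ when $\nu_t\equiv\nu'$. Under the null hypothesis, the systematic part of $n^{-1}M_l(A,B)$ has the form $D*\Lambda[\nu]$ with $D$ concentrated near zero. The following deterministic inequality says that the tails of such a measure are smaller than its norm by a factor $\Delta_n$, however much cancellation there is in $D$.

\begin{lemma}\label{lem:loc}
Let $\nu$ be any L\'evy measure and assume \eqref{rn}. There are $C$ and $n_0$ such that, for all $n\ge n_0$ and all signed measures $D$ on $[-2r_n,2r_n]$ with total mass zero and total variation at most one,
\[
\sup_zw_n(z)\,\big|(D*\Lambda[\nu])\tl z\big|\le C\Delta_n\big(\|D*\Lambda[\nu]\|_K+n^{-1}\big).
\]
\end{lemma}

Let $N_j(z)=\mu(((j-1)\Delta_n,j\Delta_n]\times\Ic(z))$. An observer of the whole path of $X$ could compute
\[
\Tb_n^\circ(\theta,z)=\frac1{\sqrt{k_n}}\Big\{\sum_{j\le\ip{n\theta}}N_j(z)-\frac{\ip{n\theta}}n\sum_{j\le n}N_j(z)\Big\}.
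\]
Our main result is that $\tilde\Tb_n$ recovers this process.

\begin{theorem}\label{thm:main}
Under Condition~\ref{cond},
\[
\|w_n(\tilde\Tb_n-\Tb_n^\circ)\|_{\Ab}=o_\Prob\big(1+a_n\sqrt{k_n}\big).
\]
\end{theorem}

Weak convergence is now a matter of Poisson processes only.

\begin{theorem}\label{thm:weak}
Under Condition~\ref{cond} with $a_n=O(k_n^{-1/2})$,
\[
w_n(\tilde\Tb_n-\E\Tb_n^\circ)\weak w\Tb\qquad\text{in }\ell^\infty(\Ab),
\]
where $\Tb$ is given by \eqref{cov} and $w\Tb$ is tight. In particular, if $\nu_t\equiv\nu$, then $w_n\tilde\Tb_n\weak w\Tb$ in $\ell^\infty(\Ab)$, and $\tilde\Tb_n\weak\Tb$ in $\ell^\infty(\Ab_\eps)$ for every $\eps>0$.
\end{theorem}

Condition~\ref{cond}(b) excludes an immediate reaction of the coefficients to a jump. Some restriction of this kind is unavoidable under \eqref{scheme}; see Remark~\ref{rem:nec}. For the fine sampling schemes under which such a reaction has been admitted before, the correction does no harm.

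\begin{proposition}\label{prop:noloss}
Assume \eqref{scheme}, \eqref{rn} and $n\Delta_n^2=o(r_n^2)$. Let $X$ be any process with $\max_j\E(|\Delta_j^nX|\wedge1)=O(\sqrt{\Delta_n})$. Suppose that, for some L\'evy measure $\nu$,
\begin{equation}\label{Gtilde}
k_n^{-1/2}\sum_{j\le\ip{n\theta}}\big\{\ind_{\{\Delta_j^nX\in\Ic(z)\}}-\Delta_n\nu(\Ic(z))\big\}
\end{equation}
converges weakly in each $\ell^\infty(\Ab_\eps)$ to a tight process with uniformly continuous paths. Then $\|\tilde\Tb_n-\Tb_n\|_{\Ab_\eps}=o_\Prob(1)$ for every $\eps>0$.
\end{proposition}

With the default $r_n$ this applies to the null hypothesis of \cite{HVD18} with predictable coefficients. Their Theorem~3.1 gives the convergence of \eqref{Gtilde}, and the other requirements follow from the moment and sampling conditions in their Assumption~2.4.

\section{Approximating the limiting distribution}\label{sec:quant}

We shall use the statistic $S_n=\|w_n\tilde\Tb_n\|_{\Ab}$. Its limit under the null hypothesis is $S=\|w\Tb\|_{\Ab}$, whose distribution function $F_S$ depends on $\nu$. Let $\Bb_+$ and $\Bb_-$ be independent Kiefer processes, that is, continuous centred Gaussian processes on $[0,1]\times[0,\infty)$ with covariance $(\theta_1\wedge\theta_2-\theta_1\theta_2)(t_1\wedge t_2)$. We take them to be independent of the data. By \eqref{cov} we may write
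\begin{equation}\label{kiefer}
\Tb(\theta,z)=\Bb_{\sgn z}\big(\theta,\nu(\Ic(z))\big).
\end{equation}
With the empirical tail integral $U_n(z)=k_n^{-1}\sum_{j\le n}\ind_{\{\Delta_j^nX\in\Ic(z)\}}$, define
\[
\hat S_n=\sup_{(\theta,z)\in\Ab}w_n(z)\,|\Bb_{\sgn z}(\theta,U_n(z))|.
\]
Its conditional distribution function $\hat F_n$ given the data can be simulated without repeating the minimization in \eqref{fit}.

\begin{theorem}\label{thm:quant}
Under Condition~\ref{cond}, $\E[\hat S_n\mid\text{data}]=O_\Prob(1)$. If moreover $a_n\to0$ and $\nu\ne0$, then $F_S$ is continuous and $\sup_x|\hat F_n(x)-F_S(x)|=o_\Prob(1)$.
\end{theorem}

\section{The testing procedure}\label{sec:test}

\subsection{Hypotheses}

We state the consequences for a single break.
\begin{enumerate}
\item[$\mathbf H_0$:] Condition~\ref{cond} holds with $\nu_t\equiv\nu\ne0$.
\item[$\mathbf H_1$:] Condition~\ref{cond} holds with $\nu_t=\nu+a_n\gamma_0\ind_{\{t>\ip{n\theta_0}\Delta_n\}}$, where $\theta_0\in(0,1)$ and $\gamma_0\ne0$ is a difference of two L\'evy measures without atoms.
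\end{enumerate}
A fixed break from $\nu$ to $\nu'$ corresponds to $a_n=1$ and $\gamma_0=\nu'-\nu$. Under $\mathbf H_1$ we put
\[
\Gamma(\theta,z)=(\theta\wedge\theta_0-\theta\theta_0)\,\gamma_0(\Ic(z)).
\]

\subsection{The test and its asymptotic properties}

Given $\alpha\in(0,1)$, we reject $\mathbf H_0$ if $\hat F_n(S_n)>1-\alpha$.

\begin{proposition}\label{prop:test}
Under $\mathbf H_0$ the rejection probability tends to $\alpha$. Under $\mathbf H_1$ it tends to one if $a_n\sqrt{k_n}\to\infty$, and $S_n\weak\|w(\Tb-c\Gamma)\|_{\Ab}$ if $a_n\sqrt{k_n}\to c<\infty$.
\end{proposition}

\subsection{Locating the change point}

Let $\hat\theta_n$ be the smallest maximizer of $\theta\mapsto\sup_zw_n(z)|\tilde\Tb_n(\theta,z)|$.

\begin{proposition}\label{prop:argmax}
Under $\mathbf H_1$ with $a_n\sqrt{k_n}\to\infty$, $\hat\theta_n\to\theta_0$ in probability.
\end{proposition}

\section{Necessity of the conditions}\label{sec:nec}

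Under \eqref{scheme}, every break of larger order than $k_n^{-1/2}$ is detected. The next theorem shows that without the second part of \eqref{scheme}, no power of $k_n$ can take the place of $k_n^{-1/2}$. We call the coefficients $b,\sigma$ \emph{regular} if they are deterministic, c\`agl\`ad and bounded uniformly in $t$ and $n$.

\begin{theorem}\label{thm:lower}
For every $\kappa\in(0,1/2]$ there is $c_\kappa>0$ with the following property. Suppose that
\[
\Delta_n\to0,\qquad k_n\to\infty,\qquad \ell:=\limsup_{n\to\infty}\Delta_n\log n\in(0,\infty].
\]
Let $\nu$ be a L\'evy measure, let $\theta_0\in(0,1)$, and let $\gamma_0$ be a finite L\'evy measure with compact support in $(-c_\kappa\sqrt\ell,c_\kappa\sqrt\ell)$. Let $\phi_n$ be tests such that $\limsup_n\E\phi_n\le\alpha$ for each fixed process \eqref{model} with regular coefficients and $\nu_t\equiv\nu$. Then there are regular coefficients $b^{(n)},\sigma^{(n)}$ for which, under
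\[
\nu_t=\nu+k_n^{-\kappa}\gamma_0\ind_{\{t>\ip{n\theta_0}\Delta_n\}},
\]
we have $\liminf_n\E\phi_n\le\alpha$.
\end{theorem}

The tests may depend on $\nu$, $\gamma_0$ and $\theta_0$, and their level need not be uniform. Both measures may have smooth densities on $(0,\infty)$, so the obstruction is present in the model of \cite{BHVD17}. Taking $\kappa=1/4$ and recalling Proposition~\ref{prop:test} and Remark~\ref{rem:cond}, we obtain a characterization.

\begin{corollary}
Let $\Delta_n\to0$, $k_n\to\infty$ and $\alpha\in(0,1)$, and consider processes with regular coefficients and L\'evy measures without atoms. The following statements are equivalent.
\begin{enumerate}
\item[(i)] There are tests which have asymptotic level $\alpha$ whenever $\nu_t\equiv\nu\ne0$ and are consistent against every break from $\nu$ to $\nu+a_n\gamma_0$ at some $\theta_0\in(0,1)$ with $\gamma_0\neq0$, $a_n\le1$ and $a_n\sqrt{k_n}\to\infty$.
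\item[(ii)] $\Delta_n\log n\to0$.
\end{enumerate}
\end{corollary}

\begin{remark}\label{rem:nec}
Let $\nu(dx)=e^{-x}dx$ on $(0,\infty)$ and $\sigma=0$. Assume \eqref{scheme} and $\liminf n\Delta_n^3>0$, and fix $z>0$.

(i) \emph{A correction of $\Tb_n$ is needed.} Let $\nu_t\equiv\nu$, and let $b$ switch from $0$ to $1$ at time $\ip{n/2}\Delta_n$. The event of exactly one jump shows that the switch raises $\Prob(\Delta_j^nX\ge z)$ by at least $(1+o(1))e^{-z}\Delta_n^2$. Hence $|\E\Tb_n(1/2,z)|\ge(1/4+o(1))e^{-z}(n\Delta_n^3)^{1/2}$. The variance is bounded, so $\Tb_n(1/2,z)$ does not converge weakly to $\Tb(1/2,z)$.

(ii) \emph{Condition~\ref{cond}(b) cannot be dropped.} Let $\nu_t\equiv\nu$. Let $b_t$ vanish up to time $\ip{n/2}\Delta_n$, and afterwards let it be $(n\Delta_n^3)^{-1/2}$ times the number of jumps since the last observation time. In the second half of the sample, each jump then appears enlarged by an independent uniform variable on $[0,k_n^{-1/2}]$. The data thus have the same law as in a model with regular coefficients in which $\nu$ changes to its convolution with this uniform law. Both models satisfy (c) with the default $r_n$, and (a) with $a_n=k_n^{-1/2}$ and $\gamma(dx)=(e^{-x}+x^{-1}\ind_{\{x\le1\}})\,dx$ on $(0,\infty)$. The limit of $\Tb_n^\circ(1/2,z)$ has mean $0$ in the first model and mean $-e^{-z}/8$ in the second. No statistic can therefore satisfy the conclusion of Theorem~\ref{thm:main} in both.
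\end{remark}

\section{Appendix}\label{sec:proof}

Throughout, $n$ is large, $\Delta=\Delta_n$ and $r=r_n$. Constants $C$ do not depend on $n$ and may change from line to line. We put $\Lambda=\Lambda[\nu]$, $\nu^*=\nu+\gamma$ and $V=1+\int w\,d\nu^*$, with $\gamma=0$ in the proof of Lemma~\ref{lem:loc}. By \eqref{rn},
\begin{equation}\label{scales}
\sqrt\Delta=o(r),\qquad r=o(\eps_n),\qquad\eps_n\ge\Delta^{1/4},\qquad\log n\le\Delta^{-1}.
\end{equation}
Separating the jumps larger than one and applying Chebyshev's inequality to the rest gives
\begin{equation}\label{tail}
\Lambda[\nu'](|x|\ge t)\le V\Delta/w(t)\qquad(t>0,\ \nu'\le\nu^*).
\end{equation}
Let $\psi$ be the distribution function of $K$. By symmetry of $K$, $m\tl z=\int\psi(x-z)\,m(dx)$. Since $\psi'(x)=\Phi([x-r,x+r])/(2r)$, we have $|\psi'|\le1/r$ and $|\psi''|\le1/(r\sqrt\Delta)$.

We write $Z_j,y_j,L_j$ for the $j$th increments of $X,Y,L$. The law of $L_j$ is $\Lambda_j=\Lambda[\bar\nu_j]$, where $\bar\nu_j$ is the average of $\nu_t$ over the $j$th sampling interval. When Condition~\ref{cond} is in force we replace $y_j$ by $y_j\ind_{\{|y_j|\le r\}}$. This changes the data only on an event of vanishing probability. Thus $Z_j=y_j+L_j$, where $|y_j|\le r$, $y_j$ is $\Gc_{j-1}$-measurable and $L_j$ is independent of $\Gc_{j-1}$. Let $\Gc_n$ be generated by $\Gc_{n-1}$ and $\mu$. Finally, $M_l(A,B)$ has total mass zero, so its norm $\|\cdot\|_K$ is invariant under reflection. Estimates for $z<0$ therefore follow from those for $z>0$ applied to $-X$.

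\subsection{Proof of Lemma \ref{lem:loc}}

\textit{Step 1: removing the large jumps.} Let $\nu'$ and $\nu''$ be the restrictions of $\nu$ to $\{|x|\le\sqrt\Delta\}$ and to its complement. Define
\[
F(z)=(D*\mathcal U_r)([z,\infty)),\qquad g=F*\Phi*\Lambda[\nu'],\qquad f=g*\Lambda[\nu''].
\]
Then $f(z)=(D*\Lambda)\tl z$, $|F|\le1$, and $F$ vanishes outside $[-3r,3r]$. Up to a shift, $\Lambda[\nu'']$ is a compound Poisson law with total intensity $\Delta\nu''(\R)\le V$. The exponential series gives it a convolution inverse of total variation at most $e^{2V}$. Hence $\|g\|_\infty\le e^{2V}\|f\|_\infty$. By \eqref{tail}, for $|z|\ge\eps_n$,
\[
|f(z)|\le4V\Delta\|g\|_\infty/w(z)+\sup_{|t|\ge\eps_n/2}|g(t)|.
\]
It is therefore enough to prove
\begin{equation}\label{goal}
\sup_{|t|\ge\eps_n/2}|g(t)|\le2\Delta(\|g\|_\infty+n^{-1}).
\end{equation}

The Fourier transform $\hat g(\zeta)=\int e^{i\zeta t}g(t)\,dt$ is entire and equals $\hat F(\zeta)e^{\Psi(\zeta)}$, where
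\[
\Psi(\zeta)=-\Delta\zeta^2/2+\Delta\int(e^{i\zeta x}-1-i\zeta x)\,\nu'(dx).
\]
Moreover $|\hat F(u+ia)|\le e^{3r|a|}$ for real $u,a$, because $6r\le1$. Put
\[
M=n^{-1}\vee\sup_{u\in\R}|\hat g(u)|,\qquad\lambda=\log(1/M)\in[0,\log n],
\]
and, for real $u$,
\[
\varphi(u)=-\operatorname{Re}\Psi(u)=\Delta u^2/2+\Delta\int(1-\cos ux)\,\nu'(dx),\qquad\chi=\varphi\wedge\lambda.
\]
We shall bound $\hat g$ by a multiple of $M$ on the lines $\operatorname{Im}\zeta=\pm\Delta^{-1/2}$.

\smallskip
\textit{Step 2: the factor $\hat F$.} On the real axis, $\log|\hat F|\le\min(0,\varphi-\lambda)=\chi-\lambda$. The function $\log|\hat F(u+ia)|-3r|a|$ is subharmonic and bounded above in each of the half-planes $a>0$ and $a<0$. By the Phragm\'en--Lindel\"of principle \citep[Chapter~I]{Gar81}, it is dominated there by the Poisson integral of the bounded continuous function $\chi-\lambda$. That is,
\[
\log|\hat F(u+ia)|\le3r|a|-\lambda+\frac1\pi\int\frac{|a|}{a^2+s^2}\,\frac{\chi(u+s)+\chi(u-s)}2\,ds.
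\]
We claim that
\[
\tfrac12\{\chi(u+s)+\chi(u-s)\}-\chi(u)\le\min(\lambda,V\Delta s^2/2).
\]
If $\chi(u)=\lambda$, the left side is not positive. Otherwise $\chi(u)=\varphi(u)$, and the claim follows from $0\le\chi\le\lambda$, $\chi\le\varphi$ and $\varphi''\le V\Delta$. Since $\int s^{-2}\min(\lambda,V\Delta s^2/2)\,ds=\sqrt{8V\Delta\lambda}$ and $\sqrt8<\pi$, we obtain
\begin{equation}\label{Fbound}
\log|\hat F(u+ia)|\le3r/\sqrt\Delta-\lambda+\chi(u)+\sqrt{V\lambda}\qquad(|a|=\Delta^{-1/2}).
\end{equation}

\smallskip
\textit{Step 3: the factor $e^\Psi$.} Let $|a|=\Delta^{-1/2}$. At $\zeta=u+ia$, the integrand in $\Psi$ has real part
\[
-(1-\cos ux)+(e^{-ax}-1+ax)\cos ux+ax(1-\cos ux).
\]
On the support of $\nu'$ we have $|ax|\le1$, so the second term is at most $a^2x^2$. For the third term we use the Cauchy--Schwarz inequality and $(1-\cos ux)^2\le2(1-\cos ux)$. This gives
\[
\operatorname{Re}\Psi(u+ia)\le-\varphi(u)+V+\sqrt{2V\varphi(u)}.
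\]
Now $\chi-\varphi=-(\varphi-\lambda)^+$ and $\sqrt{2V\varphi}\le\sqrt{2V\lambda}+V+(\varphi-\lambda)^+/2$. Together with \eqref{Fbound} and $\sqrt\lambda\le r/\sqrt\Delta$ we get
\[
|\hat g(u+ia)|\le M\exp\big\{2V+3(1+\sqrt V)\,r/\sqrt\Delta-(\varphi(u)-\lambda)^+/2\big\}.
\]

\smallskip
\textit{Step 4: inversion.} If $\Delta u^2\ge4\log n$, then $\varphi(u)-\lambda\ge\Delta u^2/4$. Hence $\int e^{-(\varphi(u)-\lambda)^+/2}du\le C/\Delta$ by \eqref{scales}. The function $u\mapsto\hat g(u+ia)$ is the Fourier transform of $e^{-at}g(t)$. We invert it with $a=-\Delta^{-1/2}\sgn t$ and use $r=o(\eps_n)$ to find
\[
|g(t)|\le CM\Delta^{-1}\exp\{-|t|/(2\sqrt\Delta)\}\qquad(|t|\ge\eps_n/2).
\]
Recall that $\eps_n/\sqrt\Delta\ge\Delta^{-1/4}$. For $n\ge n_0$, with $n_0$ independent of $D$, it follows that
\[
\sup_{|t|\ge\eps_n/2}|g(t)|\le M\Delta,\qquad\int_{|t|\ge\eps_n/2}|g(t)|\,dt\le M/2.
\]
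The second bound yields $M\le n^{-1}+\int|g|\le n^{-1}+\eps_n\|g\|_\infty+M/2$, so that $M\le2(\|g\|_\infty+n^{-1})$. The first bound now gives \eqref{goal}. \qed

\subsection{Proof of Theorem \ref{thm:main}}

For a vector $m=(m_1,\dots,m_n)$ of finite signed measures let
\[
\Cc_l(m;A,B)=\Big(1-\frac ln\Big)\sum_{j\le l}m_j*A-\frac ln\sum_{j>l}m_j*B.
\]
This vanishes for $l\in\{0,n\}$. We have $M_l(A,B)=\sum_{i=1}^3\Cc_l(m^{(i)};A,B)$ with
\[
m_j^{(1)}=\delta_{Z_j}-\delta_{y_j}*\Lambda_j,\qquad m_j^{(2)}=\delta_{y_j}*(\Lambda_j-\Lambda),\qquad m_j^{(3)}=\delta_{y_j}*\Lambda.
\]
The estimates for the first two parts will be uniform in $(A,B)$, so that they apply to the fitted pair. We write $l=\ip{n\theta}$.

\smallskip
\textit{Step 1: the martingale part.} Define
\[
\Gb_n(\theta,z)=k_n^{-1/2}\sum_{j\le l}m_j^{(1)}\tl z,\qquad\Gb_n^\circ(\theta,z)=k_n^{-1/2}\sum_{j\le l}\{N_j(z)-\E N_j(z)\}.
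\]
Given $\Gc_{j-1}$, the random probability measure $\delta_{Z_j}*K$ has mean $\delta_{y_j}*\Lambda_j*K$. As $\delta_{y_j}*\mathcal U_r\le2\,\mathcal U_{2r}$, Lemma~\ref{lem:max} below applies to these measures with $H_j=4\Lambda_j*\mathcal U_{2r}*\Phi$. Taking $J=\R$, and noting that convolution with a probability measure does not increase $\|\cdot\|_K$, we get
\begin{equation}\label{bulk1}
\sup_{l,A,B}\|\Cc_l(m^{(1)};A,B)\|_K=O_\Prob(\sqrt n).
\end{equation}
Lemma~\ref{lem:max} also applies to the measures $\mu(((j-1)\Delta,j\Delta]\times\cdot)$ on $[\eps_n/4,\infty)$, with $H_j=16\Delta\nu^*$. Indeed, $\Delta\nu^*([\eps_n/4,\infty))\le1$, and a Poisson variable $N$ with mean at most one satisfies $\E(N+N^4)\le16\,\E N$.

For both choices of $H_j$ we have $H_j([t,\infty))\le C\Delta/t^2$ if $\eps_n/4\le t\le1$, by \eqref{scales} and \eqref{tail}. For each fixed closed interval $J\subset(0,\infty)$ we also have $\max_jH_j(J)\le16\Delta\nu^*(J)+o(\Delta)$, by Lemma~\ref{lem:couple}. Thus, for $\Fb_n=\Gb_n$ and for $\Fb_n=\Gb_n^\circ$,
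\begin{gather}
\E\sup_{\theta,\,z\ge t}|\Fb_n(\theta,z)|\le C/t\qquad(\eps_n/4\le t\le1),\label{env}\\
\limsup_{n\to\infty}\E\sup_{\theta;\,z,z'\in J}|\Fb_n(\theta,z)-\Fb_n(\theta,z')|^4\le C\nu^*(J)^2.\label{osc}
\end{gather}
We deduce that
\begin{equation}\label{equi}
\sup_{\theta,\,z\ge\eps_n,\,|x|\le r}w(z)\,|\Gb_n(\theta,z-x)-\Gb_n^\circ(\theta,z)|=o_\Prob(1).
\end{equation}
To see this, fix $\eps\in(0,1]$. On each interval $[2^{-i-1}\eps,2^{-i}\eps]$ which meets $[\eps_n,\eps]$, apply \eqref{env} with $t=2^{-i-2}\eps$. Summation over $i$ gives
\begin{equation}\label{small}
\E\sup_{\theta,\,\eps_n\le z\le\eps,\,|x|\le r}z^2|\Fb_n(\theta,z-x)|\le C\eps,
\end{equation}
with $C$ independent of $\eps$. It remains to consider $z\ge\eps$. Divide $[\eps/2,\infty)$ into $O(p)$ closed intervals of positive length and $\nu^*$-measure at most $1/p$, with left endpoints $z_i$. By \eqref{osc}, the largest oscillation of $\Fb_n$ over these intervals has a fourth moment with upper limit $O(1/p)$. For large $n$, the points $z$ and $z-x$ lie in the same interval or in adjacent ones. At each $z_i$, Doob's inequality and Lemma~\ref{lem:couple} give
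\[
\E\sup_\theta|\Gb_n(\theta,z_i)-\Gb_n^\circ(\theta,z_i)|^2\le\frac4{k_n}\sum_{j\le n}\E|\psi(Z_j-z_i)-N_j(z_i)|^2\to0.
\]
Letting first $n\to\infty$, then $p\to\infty$ and then $\eps\to0$ proves \eqref{equi}.

The quantity $k_n^{-1/2}\Cc_l(m^{(1)};A,B)\tl z$ equals
\[
\Big(1-\frac ln\Big)\int\Gb_n(\theta,z-x)\,A(dx)-\frac ln\int\{\Gb_n(1,z-x)-\Gb_n(\theta,z-x)\}\,B(dx).
\]
Hence \eqref{equi} implies
\begin{equation}\label{part1}
\sup_{\theta,\,z\ge\eps_n,\,A,B}w(z)\big|k_n^{-1/2}\Cc_l(m^{(1)};A,B)\tl z-(\Tb_n^\circ-\E\Tb_n^\circ)(\theta,z)\big|=o_\Prob(1).
\end{equation}

\smallskip
\textit{Step 2: the change in the jump measure.} We have $\E N_j(z)=\Delta\bar\nu_j(\Ic(z))$, and $\E\Tb_n^\circ$ does not change if $\nu$ is subtracted from each $\bar\nu_j$. The two assertions of Lemma~\ref{lem:pert} therefore yield
\begin{gather}
\sup_{l,A,B}\|\Cc_l(m^{(2)};A,B)\|_K=na_n\,o(1),\label{bulk2}\\
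\sup_{\theta,\,z\ge\eps_n,\,A,B}w(z)\big|k_n^{-1/2}\Cc_l(m^{(2)};A,B)\tl z-\E\Tb_n^\circ(\theta,z)\big|=a_n\sqrt{k_n}\,o(1).\label{part2}
\end{gather}

\smallskip
\textit{Step 3: the effect of drift and volatility.} Let $R_n$ be the sum of the left sides of \eqref{bulk1} and \eqref{bulk2}. For $0<l<n$, let $G_l$ and $G_l'$ be the empirical distributions of $y_1,\dots,y_l$ and of $y_{l+1},\dots,y_n$. Then
\[
\Cc_l(m^{(3)};A,B)=nD_l(A,B)*\Lambda,\qquad D_l(A,B)=\frac{l(n-l)}{n^2}(G_l*A-G_l'*B).
\]
The pair $(A,B)=(G_l',G_l)$ is admissible in \eqref{fit} and makes $D_l$ vanish. So the infimum in \eqref{fit} is at most $R_n$, and the triangle inequality gives
\[
\max_l\|\Cc_l(m^{(3)};\hat A_l,\hat B_l)\|_K\le2R_n+\sqrt n.
\]
Lemma~\ref{lem:loc}, applied pathwise to $D_l(\hat A_l,\hat B_l)$, shows that
\begin{align*}
\sup_{l,\,z\ge\eps_n}w(z)\,k_n^{-1/2}\big|\Cc_l(m^{(3)};\hat A_l,\hat B_l)\tl z\big|&\le C\Delta k_n^{-1/2}(2R_n+\sqrt n+1)\\
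&=O_\Prob(\sqrt\Delta)+a_n\sqrt{k_n}\,o(1).
\end{align*}
Adding \eqref{part1} and \eqref{part2} completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:weak}}

By Theorem~\ref{thm:main} it suffices to treat
\[
(\Tb_n^\circ-\E\Tb_n^\circ)(\theta,z)=\Gb_n^\circ(\theta,z)-n^{-1}\ip{n\theta}\,\Gb_n^\circ(1,z).
\]
Since $k_n\to\infty$ and $a_n\to0$, the central limit theorem for Poisson variables shows that the finite-dimensional distributions of $\Gb_n^\circ$ are asymptotically centred normal with covariance $(\theta_1\wedge\theta_2)\nu(\Ic(z_1)\cap\Ic(z_2))$. For fixed $z$, $\Gb_n^\circ(\cdot,z)$ is a normalized Poisson process with a deterministic, asymptotically linear clock, so it converges weakly to a multiple of Brownian motion. Together with \eqref{osc} and the partitions used after \eqref{small}, this verifies the finite partition criterion for asymptotic tightness in $\ell^\infty(\Ab_\eps)$ \citep[Theorems~1.5.4 and~1.5.6]{VanWel96}. Hence $\Tb_n^\circ-\E\Tb_n^\circ\weak\Tb$ in each $\ell^\infty(\Ab_\eps)$.

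By scaling,
\begin{equation}\label{scaling}
\E\sup_{\theta,\,t\le u}|\Bb_\pm(\theta,t)|=C\sqrt u.
\end{equation}
Thus \eqref{kiefer} gives $\E\|\Tb\|_{\Ab_t}\le C/t$ for $t\le1$, and dyadic summation gives $\E\sup_{\theta,|z|\le\eps}w|\Tb|\le C\eps$. The same bound holds for $w_n(\Tb_n^\circ-\E\Tb_n^\circ)$ by \eqref{small}. Letting $\eps\to0$ proves both the tightness of $w\Tb$ and the convergence in $\ell^\infty(\Ab)$. \qed

\subsection{Proof of Proposition \ref{prop:noloss}}

We identify a measure with the vector consisting of $n$ copies of it. Put
\[
R_n=\sum_{j\le n}\|\delta_{Z_j}-\delta_0\|_K\le r^{-1}\sum_{j\le n}(|Z_j|\wedge1)=O_\Prob(n\sqrt\Delta/r).
\]
Since $\Cc_l(\delta_0;A,A)=0$, the argument of Step~3 above gives $\|\Cc_l(\delta_0;\hat A_l,\hat B_l)\|_K\le2R_n+\sqrt n$. Let $\nu'$ be the restriction of $\nu$ to $[\eps/2,\infty)$. Convolving with $\Delta\nu'$ and using $n\Delta^2=o(r^2)$, we get
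\[
\max_l\|\Cc_l(\Delta\nu';\hat A_l,\hat B_l)\|_K\le C\Delta(R_n+\sqrt n)=o_\Prob(\sqrt{k_n}).
\]
So we may replace $\delta_{Z_j}$ by $\delta_{Z_j}-\Delta\nu'$ in $M_l(\hat A_l,\hat B_l)$. With $\Gb_n'(\theta,t)=k_n^{-1/2}\sum_{j\le l}(\delta_{Z_j}-\Delta\nu')([t,\infty))$, this turns $\tilde\Tb_n(\theta,z)$, $z\ge\eps$, into
\[
\Big(1-\frac ln\Big)\int\Gb_n'(\theta,z-x)\,(\hat A_l*K)(dx)-\frac ln\int\{\Gb_n'(1,z-x)-\Gb_n'(\theta,z-x)\}\,(\hat B_l*K)(dx).
\]
We have $|\Gb_n'|\le Cn$, and by \eqref{rn} both integrating measures give mass at most $2n^{-2}$ to $\{|x|>4r\}$. For $t\ge\eps/2$, $\Gb_n'$ coincides with \eqref{Gtilde} and is therefore asymptotically uniformly equicontinuous. Hence $z-x$ may be replaced by $z$ at a uniform cost of $o_\Prob(1)$. The result is $\Tb_n(\theta,z)$. \qed

\subsection{Proof of Theorem \ref{thm:quant}}

By \eqref{tail} and $|y_j|\le r$, $\E U_n(\pm t)\le C/t^2$ for $\eps_n/2\le t\le1$. Hence \eqref{scaling} gives
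\[
\E\sup_{\theta,\,|z|\ge t}|\Bb_{\sgn z}(\theta,U_n(z))|\le C/t.
\]
Dyadic summation shows that the range $|z|\le\eps$ contributes at most $C\eps$ to $\E\hat S_n$, and that $\E\hat S_n=O(1)$. This proves the first assertion.

If $a_n\to0$, then $U_n(z)\to\nu(\Ic(z))$ in probability, by Lemma~\ref{lem:couple} and the law of large numbers for Poisson variables. The convergence is uniform in $|z|\ge\eps$, because the functions are monotone on each half-line and the limit is continuous. As $\Bb_\pm$ are continuous, it follows that $\hat S_n-S=o_\Prob(1)$, where $S$ is defined through \eqref{kiefer} and is independent of the data. For every $\delta>0$,
\[
\sup_x|\hat F_n(x)-F_S(x)|\le\Prob(|\hat S_n-S|>\delta\mid\text{data})+\sup_x\{F_S(x+\delta)-F_S(x-\delta)\}.
\]
It remains to check that $F_S$ is continuous. The supremum of a bounded separable Gaussian process can have an atom only at the left endpoint of its support \citep{Tsi75}. For the norm of a tight centred Gaussian element this endpoint is zero, and $\Prob(S=0)=0$ since $\nu\ne0$. \qed

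\subsection{Proof of Propositions \ref{prop:test} and \ref{prop:argmax}}

Under $\mathbf H_0$, Theorems~\ref{thm:weak} and~\ref{thm:quant} show that $\hat F_n(S_n)=F_S(S_n)+o_\Prob(1)$ is asymptotically uniform on $[0,1]$. Under $\mathbf H_1$,
\[
\E\Tb_n^\circ(\theta,z)=-a_n\sqrt{k_n}\,\{\theta\wedge\theta_0-\theta\theta_0+O(n^{-1})\}\,\gamma_0(\Ic(z)).
\]
The function $w(z)\gamma_0(\Ic(z))$ is bounded, and it tends to zero as $z\to0$ by dominated convergence. The case $a_n\sqrt{k_n}\to c$ therefore follows from Theorem~\ref{thm:weak}.

Let $a_n\sqrt{k_n}\to\infty$. By \eqref{env} and \eqref{small}, $\|w_n(\Tb_n^\circ-\E\Tb_n^\circ)\|_{\Ab}=O_\Prob(1)$. Theorem~\ref{thm:main} then yields
\[
\big\|(a_n\sqrt{k_n})^{-1}w_n\tilde\Tb_n+w\Gamma\big\|_{\Ab}=o_\Prob(1).
\]
Hence $S_n\to\infty$ in probability, and $1-\hat F_n(S_n)\le\E[\hat S_n\mid\text{data}]/S_n=o_\Prob(1)$. Moreover, $\theta\mapsto\sup_zw(z)|\Gamma(\theta,z)|$ is continuous and has the unique maximizer $\theta_0$, so the last display implies that $\hat\theta_n$ is consistent. \qed

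\subsection{Proof of Theorem \ref{thm:lower}}

We construct two distributions for the pair (drift, volatility) such that passing from one to the other imitates the additional jumps. Comparing two mixtures is a standard route to lower bounds; see for instance \cite{LNS99}. The use of the arcsine series in Step~1 is adapted from an argument of \cite{BonCra70} on Banach algebras.

Set $J=\lceil4/\kappa\rceil$ and $c_\kappa=\kappa/(6\sqrt{28J+70})$. Choose $\ell_0\in(0,\ell)$ such that $\gamma_0$ is supported in $[-z_*,z_*]$, where $z_*=c_\kappa\sqrt{\ell_0}$. We consider only the infinitely many $n$ with $\Delta\log n\ge\ell_0$. Put
\[
d=\lceil6\log n\rceil,\qquad h^2=\frac{\Delta}{(4J+10)d}.
\]
Since $d\le7\log n$, we have $e^{2z_*/h}\le n^{\kappa/3}$. Let $\Pi$ be the compound Poisson law with intensity measure $\Delta k_n^{-\kappa}\gamma_0$. As $\Delta k_n^{-\kappa}\le n^{-\kappa}$,
\begin{equation}\label{expmom}
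\int_{x\ne0}e^{2|x|/h}\,\Pi(dx)\le\exp\{\gamma_0(\R)\,n^{-2\kappa/3}\}-1\le\tfrac12n^{-\kappa/2}.
\end{equation}

\smallskip
\textit{Step 1: expanding a shift.} The Taylor coefficients of $\arsinh q$ have absolute sum $\arcsin1=\pi/2=:t_0^2$, and such absolute sums are submultiplicative. For real $\xi$, the functions $\cos(\xi y)-1$, $\sin(\xi y)/y$ and $y/\sin y$ are power series in $y^2$. The last one has nonnegative coefficients and converges for $y^2<\pi^2$. Substituting $y^2=\arsinh q$ gives, for real $y$ with $y^2\le1/3$,
\begin{equation}\label{series}
e^{i\xi y}-1=\sum_{k\ge0}\{\alpha_k(\xi)+i\beta_k(\xi)\sin y\}\sinh(y^2)^k.
\end{equation}
The coefficients are real, they vanish at $\xi=0$, and $\alpha_0\equiv0$. They satisfy
\[
\sum_{k\ge0}\{|\alpha_k(\xi)|+|\beta_k(\xi)|\}\le\cosh(t_0\xi)+\frac{\sinh(t_0|\xi|)}{\sin t_0}\le2e^{2|\xi|}.
\]
Let $\bar\alpha_k=\int\alpha_k(x/h)\,\Pi(dx)$ and $\bar\beta_k=\int\beta_k(x/h)\,\Pi(dx)$. By \eqref{expmom}, $\sum_k(|\bar\alpha_k|+|\bar\beta_k|)\le n^{-\kappa/2}$.

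For a finitely supported signed measure $v$ on $\mathbb Z^2$, with total variation $\|v\|$, write
\[
\tilde v(y)=\sum_{p,s}v(p,s)\,e^{ipy-sy^2}.
\]
This transform turns convolutions into products. Both $i\sin y$ and $\sinh(y^2)$ are transforms of signed measures of total variation one. Multiplying out, we obtain a signed measure $v$ on $\{|p|\le1,|s|\le d\}$ with $\|v\|\le n^{-\kappa/2}$ and
\[
\tilde v(y)=\sum_{k\le d}(\bar\alpha_k+i\bar\beta_k\sin y)\sinh(y^2)^k.
\]
Its total mass is $\tilde v(0)=0$. If $\hat\Pi$ denotes the characteristic function of $\Pi$, then
\begin{equation}\label{approx}
|\hat\Pi(y/h)-1-\tilde v(y)|\le3e^{-d+4dy^2}\qquad(y\in\R).
\end{equation}
Indeed, for $y^2\le1/3$ the left side is at most $e^{-d}$, by \eqref{series} and $\sinh(1/3)<e^{-1}$. For $y^2>1/3$ it is at most $2+e^{dy^2}$.

\smallskip
\textit{Step 2: two mixing distributions.} Let $\delta_*$ be the unit mass at $(0,(J+5)d)$. Define
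\[
\rho=c\sum_{i=0}^{J-1}|v|^{*i}*\delta_*,\qquad\rho_1=\rho+\rho*v,
\]
where $c\le1$ makes $\rho$ a probability measure. Then $\rho_1$ has total mass one, and
\[
\rho_1\ge\rho-\rho*|v|=c\,\delta_*-c\,|v|^{*J}*\delta_*.
\]
So the negative part of $\rho_1$ has mass at most $\|v\|^J\le n^{-2}$. Let $\rho'$ be its positive part, normalized to mass one. Then $\|\rho'-\rho_1\|\le2n^{-2}$. All three measures are supported in $\{|p|\le J,\ 5d\le s\le(2J+5)d\}$.

With $(p,s)$ we associate the values $b=ph/\Delta$ and $\sigma^2=2sh^2/\Delta$. They satisfy $|b|\le J/\sqrt{\ell_0}$ and $0<\sigma^2\le1$. Mixing over $\rho$ gives an increment of $Y$ the law
\[
Q_\rho=\sum_{p,s}\rho(p,s)\,\mathcal N(ph,2sh^2),
\]
with characteristic function $\tilde\rho(hu)$. We define $Q_{\rho_1}$ and $Q_{\rho'}$ in the same way. By \eqref{approx} and $|\tilde\rho(y)|\le e^{-5dy^2}$, the Fourier transform of $Q_\rho*\Pi-Q_{\rho_1}$ is bounded by $3e^{-d}\exp\{-\Delta u^2/(4J+10)\}$. This signed measure therefore has a density bounded by $Cn^{-6}\Delta^{-1/2}\le Cn^{-5}$, and its variation on $[-n,n]$ is $O(n^{-4})$. Its variation outside $[-n,n]$ is $O(n^{-2})$, since $Q_\rho*\Pi$ and $|Q_{\rho_1}|$ have bounded second moments. Thus
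\begin{equation}\label{tv}
\|Q_\rho*\Pi-Q_{\rho'}\|=O(n^{-2}).
\end{equation}

\smallskip
\textit{Step 3: conclusion.} Since $k_n\to\infty$, we can choose sample sizes $n_1<n_2<\dots$ as above such that the windows $I_i=(\ip{n_i\theta_0}\Delta_{n_i},k_{n_i}]$ are disjoint and ordered. Draw coefficients at random as follows. On each sampling interval of stage $n_i$ within $I_i$ they are constant, with a value drawn independently from the measure $\rho'$ belonging to $n_i$. Outside the windows, $b=0$ and $\sigma=1$. Let $\nu_t\equiv\nu$. Every realization defines a fixed process with regular coefficients. By Fatou's lemma applied to $1-\E\phi_{n_i}$, the rejection probability of $\phi_{n_i}$, averaged over the coefficients, has upper limit at most $\alpha$.

For the alternative at stage $n=n_i$, draw from $\rho$ instead of $\rho'$ on $I_i$. On this window, also add $k_n^{-\kappa}\gamma_0$ to the L\'evy measure, and add $k_n^{-\kappa}\int_{|x|\le1}x\,\gamma_0(dx)$ to the drift in order to cancel the compensator. In both mixtures, the first $\ip{n\theta_0}$ increments have the same joint law and are independent of the others. The others are i.i.d.\ with law $Q_{\rho'}*\Lambda$ in the first mixture and with law $Q_\rho*\Pi*\Lambda$ in the second. By \eqref{tv}, the two laws of the data are at total variation distance $O(1/n)$. So the averaged power is at most $\alpha+o(1)$. For each $i$, some realization of the coefficients has power at most the average, and these realizations are uniformly bounded. For all other $n$ take $b=0$ and $\sigma=1$. \qed

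\subsection{Additional auxiliary results}

The first lemma is proved by a standard chaining argument; see \cite{KouOss94} for related bounds with martingale summands.

\begin{lemma}\label{lem:max}
Let $m_1,\dots,m_n$ be random finite measures on an interval $J$, adapted to $(\Gc_j)$, with conditional mean measures $\bar m_j=\E[m_j\mid\Gc_{j-1}]$. Suppose that there are deterministic finite measures $H_j$ without atoms such that
\[
\E[m_j(I)+m_j(I)^4\mid\Gc_{j-1}]\le H_j(I)
\]
for all intervals $I\subset J$. Then, with $H=\sum_jH_j$ and a universal constant $C$,
\[
\E\max_{l\le n}\sup_{I\subset J}\Big|\sum_{j\le l}(m_j-\bar m_j)(I)\Big|^4\le C\{1+H(J)\}^2.
\]
\end{lemma}

\begin{proof}
Denote the sum by $Q_l(I)$ and put $h=H(J)$. For a martingale with differences $d_j$, the inequalities of Doob and Rosenthal \citep[Theorems~2.2 and~2.12]{HalHey80} bound the fourth moment of the maximum by $C\{\E(\sum_j\E[d_j^2\mid\Gc_{j-1}])^2+\sum_j\E d_j^4\}$. Since $x^2\le x+x^4$ for $x\ge0$, this gives
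\[
\E\max_l|Q_l(I)|^4\le C\{H(I)^2+H(I)\}.
\]
Let $q\ge0$ be the least integer with $h2^{-q}\le1$, so that $2^q\le2(1+h)$. For $0\le p\le q$ take nested partitions of $J$ into $2^p$ intervals of equal $H$-measure. The maximum of $|Q_l(I)|$ over $l$ and the cells of level $p$ has fourth moment at most $C(h^22^{-p}+h)\le C(1+h)^22^{-p}$.

An initial subinterval of $J$ is a disjoint union of at most one cell from each level and a subinterval $I'$ of a cell $I$ of level $q$. Since $m_j$ and $\bar m_j$ are nonnegative, $|Q_l(I')|\le|Q_l(I)|+H(I)\le|Q_l(I)|+1$. Summing the $L^4$-norms over $p$ proves the bound for initial subintervals. Every interval is a difference of two of these.
\end{proof}

The remaining two lemmas take the place of the usual small-time expansion, which requires a smooth density. Condition~\ref{cond} is assumed in both.

\begin{lemma}\label{lem:couple}
Let $e\sim\Phi$ be independent of $Y$ and $\mu$. For fixed $z>0$,
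\[
\max_{j\le n}\E\sup_{|y|\le2r+|e|}\big|\ind_{\{L_j+y\ge z\}}-N_j(z)\big|^2=o(\Delta).
\]
Consequently, uniformly in $j$, each of
\[
\E|\psi(Z_j-z)-N_j(z)|^2,\qquad\E|\ind_{\{Z_j\ge z\}}-N_j(z)|,\qquad(\Lambda_j*\mathcal U_{2r}*\Phi-\Delta\bar\nu_j)([z,\infty))
\]
is $o(\Delta)$.
\end{lemma}

\begin{proof}
Fix $0<\delta<(z\wedge1)/2$. Let $N$ be the number and $B$ the sum of the jumps of modulus larger than $\delta$ in the $j$th interval. Then $L_j=B+\xi+\beta$, where $\beta=O(\Delta)$ is deterministic and $\xi$ is centred, independent of $(N,B)$, and has variance at most $\Delta v_\delta$, with $v_\delta=\int_{|x|\le\delta}x^2\,\nu^*(dx)$. Put $\zeta=|\xi|+|\beta|+2r+|e|$.

On $\{N\le1\}$ the supremum is $0$ or $1$. On $\{N=0\}$ it vanishes unless $\zeta\ge z$, which has probability at most $9\Delta v_\delta/z^2+o(\Delta)$. On $\{N=1\}$ it vanishes unless $|B-z|\le\delta$ or $\zeta>\delta$. By independence, this case contributes at most $\Delta\nu^*([z-\delta,z+\delta])+o(\Delta)$. On $\{N\ge2\}$ the supremum is at most $N$, which contributes $O(\Delta^2)$. Divide by $\Delta$, let $n\to\infty$ and then $\delta\to0$. The consequences follow from Jensen's inequality and the fact that the supremum is an integer.
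\end{proof}

\begin{lemma}\label{lem:pert}
We have $\max_j\|\Lambda_j-\Lambda\|_K\le Va_n\sqrt\Delta/r=a_n\,o(1)$ and
\[
\sup_{j,\,|y|\le2r,\,z\ge\eps_n}w(z)\big|(\Lambda_j-\Lambda)\tl{z-y}-\Delta(\bar\nu_j-\nu)([z,\infty))\big|=a_n\Delta\,o(1).
\]
\end{lemma}

\begin{proof}
Let $L'$ and $L''$ be independent L\'evy processes of the form of $L$, with L\'evy measures $\bar\nu_j$ and $\nu$. Then $\xi_s=L'_{s\Delta}+L''_{(1-s)\Delta}$ has law $\Lambda[s\bar\nu_j+(1-s)\nu]$. The function $\psi$ is smooth with bounded derivatives, so we can differentiate $\E\psi(\xi_s-t)$ in $s$ by Dynkin's formula. This gives
\begin{equation}\label{duhamel}
(\Lambda_j-\Lambda)\tl t=\Delta\int_0^1\E\,\mathcal A\psi(\xi_s-t)\,ds,
\end{equation}
where
\[
\mathcal A\psi(t)=\int\big\{\psi(t+x)-\psi(t)-x\psi'(t)\ind_{\{|x|\le1\}}\big\}\,(\bar\nu_j-\nu)(dx).
\]
Since $|\bar\nu_j-\nu|\le a_n\gamma$, we have $|\mathcal A\psi|\le Va_n/(r\sqrt\Delta)$. This proves the first assertion.

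For the second, fix $\delta_0\in(0,1/4)$ and put $\delta=\delta_0(1\wedge z)$, so that $\delta\ge\delta_0\eps_n$ and $\delta^2=\delta_0^2w(z)$. By \eqref{scales} and Gaussian tail bounds,
\[
\omega_n:=\sup_{|t|\ge\delta_0\eps_n}\big\{|\psi(t)-\ind_{\{t\ge0\}}|+|\psi'(t)|+|\psi''(t)|\big\}\to0.
\]
Let $|u|\le\delta$, and compare the integrand in $\mathcal A\psi(u-z)$ with $\ind_{\{x\ge z\}}$. For $|x|\le\delta$ the difference is at most $\omega_nx^2$, by Taylor's formula. For $|x|>\delta$ it is at most $2\omega_n+\ind_{\{|x-z|\le2\delta\}}$. Now $\gamma(|x|>\delta)\le V/\delta^2$, and $w(z)\le4w(x)$ if $|x-z|\le2\delta$. Hence
\[
w(z)\big|\mathcal A\psi(u-z)-(\bar\nu_j-\nu)([z,\infty))\big|\le a_n\Big\{\frac{3V\omega_n}{\delta_0^2}+4\sup_t\int_{|x-t|\le2\delta_0}w\,d\gamma\Big\}.
\]
For arbitrary $u$, the left side is at most $2Va_nw(z)/(r\sqrt\Delta)$, because $\gamma([z,\infty))\le V/r$. We insert $u=\xi_s+y$ in \eqref{duhamel}. As $2r\le\delta/2$, \eqref{tail} gives $\Prob(|u|>\delta)\le4V\Delta/\delta^2$. The supremum in the lemma is therefore at most
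\[
a_n\Delta\Big\{\frac{3V\omega_n}{\delta_0^2}+\frac{8V^2\sqrt\Delta}{\delta_0^2\,r}+4\sup_t\int_{|x-t|\le2\delta_0}w\,d\gamma\Big\}.
\]
The first two terms in braces tend to zero as $n\to\infty$. The third tends to zero with $\delta_0$, since $w\,d\gamma$ is a finite measure without atoms.
\end{proof}

\end{document}
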